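# Shrinkage Without Losers: Converting Estimation Risk into Sample Size in Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrowing from past experiments can lower the mean squared error (MSE) of a treatment-effect estimate, but with a fixed Gaussian sample it must raise the MSE for some values of the unknown biases. James–Stein shrinkage avoids this only for a sum of several MSEs. We show that one adaptive choice of sample size removes the obstacle. Our main results assume Gaussian outcomes, known variances, divisible samples, and polynomially bounded risk and sample-size functions. First, any borrowing estimator can be converted into a two-stage design whose MSE equals the no-borrowing MSE for every bias. Its relative expected sample size is the estimator's relative MSE, smoothed by a fixed Gaussian kernel. Second, when $K$ experiments share a budget, any estimator can be converted into a design that never exceeds the budget and gives *each* experiment the smoothed *average* relative MSE. For $K\ge3$, this strictly lowers the MSE of every experiment at every parameter value, however biased the archive. For $K\le2$, no sequential design can do so. Both conversions have converses. Their gains are at most $1/9$ of the sample and $1/11$ of the MSE, and are optimal to first order for widely dispersed effects. For $K\ge3$, we also obtain small simultaneous improvements for non-Gaussian outcomes under known moment bounds, and for the lengths of all $K$ Gaussian confidence intervals.

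## 1. Introduction

A firm that has run thousands of A/B tests knows a good deal about the likely effect of its next one. It would like to use this knowledge in estimation. However, each test belongs to a team that cares about its own estimate, and that team cannot know whether its intervention resembles the earlier ones. A method that helps on average may hurt this particular team, most of all when its idea is unusually good or bad.

Zhang, Ham, and Jasin (2026) study this problem for one target effect and $M$ biased auxiliary experiments. They show that an oracle who knows the biases can always reduce the MSE. They also point out that James–Stein theory gives no feasible counterpart, because its guarantee concerns a sum over several estimands. Their three practical estimators, two of which split the target data into a pilot sample and a testing sample, help for some biases and hurt for others.

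With a fixed sample size, this is unavoidable. But a firm that holds a pilot sample can choose more than a shrinkage weight: it can also choose the size of the testing sample. We ask whether this second choice allows borrowing with a guarantee for each individual experiment, and how much of the benefit of shrinkage survives.

### 1.1. Literature Review and Contributions

The mean of a single Gaussian sample is admissible (Blyth 1951, Hodges and Lehmann 1951). Three or more means can be improved in total (Stein 1956, James and Stein 1961), at the expense of some components (Rao and Shinozaki 1978). A long line of work limits this harm while accepting that it is positive. Examples are Efron and Morris (1972), Bickel (1984), Armstrong, Kline, and Sun (2025), and Koenker and Gu (2026). Chakraborty and Maity (2026) quantify the cost of adapting to unknown biases from several sources. These papers take sample sizes as given.

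Collecting more data when historical and current evidence disagree is an established idea in clinical trials (Hobbs, Carlin, and Sargent 2013, Schmidli et al. 2014). Those designs are driven by prior effective sample sizes and do not give a finite-sample MSE guarantee for all biases. Ghosh, Nickerson, and Sen (1987) combine shrinkage with sequential stopping, and Rosenman and Hunter (2026) combine it with adaptive allocation. Both address total risk. For the different goal of selecting a best arm, Imbens, Qin, and Wager (2025) show that adaptive designs improve on the large-deviation performance of fixed designs when there are at least three arms.

We make three contributions in the Gaussian model of Section 2.

1. **Risk can be converted into sample size.** Any estimator's MSE curve, after a fixed smoothing, is the expected-sample-size curve of a design whose MSE does not depend on the biases (Theorem 1).
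2. **An average guarantee can be converted into an individual one.** At a fixed total budget, every experiment can receive the smoothed average risk of any given estimator (Theorem 2). James–Stein shrinkage then gives a version of Stein's paradox in which every coordinate strictly gains (Corollary 2). To our knowledge, no such componentwise result was known.
3. **The conversions can be reversed.** Every sequential design yields a fixed-sample estimator that is as good, again up to smoothing (Theorem 4). It follows that three experiments are necessary and that the leading constants in our gains are optimal for widely dispersed effects (Corollary 3 and Theorem 5).

Several ingredients are borrowed. Choosing a second-stage size to obtain an exact guarantee goes back to Stein (1945). Keeping stage weights fixed after resizing is due to Fisher (1998) and Cui, Hung, and Wang (1999). We use the unbiased risk estimate of Stein (1981), and the connection between risk, Fisher information, and differential inequalities developed by Brown (1971) and Bickel (1981). The main new step shows that a fixed amount of smoothing pays for the whole nonlinear cost of reallocating the sample, for all estimators at once.

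Section 2 gives the model, Sections 3 and 4 the two constructions, and Section 5 the converses. Section 6 draws managerial conclusions, Section 7 treats inference, and Section 8 concludes. Proofs are in the appendices.

## 2. Problem Formulation and Benchmark

### 2.1. Sampling Model and Benchmark

There are $K\ge1$ target experiments. The setting of Zhang et al. (2026) has $K=1$. Experiment $k$ has planned size $N_k$ and outcome variance $\sigma_k^2$, so its no-borrowing MSE is $V_k=\sigma_k^2/N_k$. Its share of the budget is $p_k=N_k/\sum_jN_j$.

We measure its effect $\theta_k$ in units of $\sqrt{V_k}$ and its sample size in units of $N_k$. The benchmark then has MSE $1$ and sample size $1$.

**Assumption 1 (Gaussian sampling with divisible samples).** The variances are known. Running experiment $k$ to size $t\ge0$ reveals $S_k(t)=\theta_kt+W_k(t)$, where $W_1,\dots,W_K$ are independent standard Brownian motions. The archive $B$ is independent of them and has an arbitrary distribution.

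For example, $B$ may contain $M$ past estimates with means $\theta_1+\epsilon_i$. When we vary $\theta=(\theta_1,\dots,\theta_K)$, we hold the law of $B$ fixed. A statement that holds for every $\theta$ and every archive law therefore holds for all biases.

### 2.2. Fixed-Sample Estimators and Adaptive Designs

A *fixed-sample estimator* is a possibly randomized function $d(Y,B)$ of $Y=S(1)\sim N(\theta,I_K)$. Randomization covers sample splitting. Its risks are

$$R_k(\theta\mid B)=\mathbb E_\theta[(d_k-\theta_k)^2\mid B],\qquad R_k(\theta)=\mathbb E\,R_k(\theta\mid B).$$

If $R_k\le1$ everywhere, then $d_k=Y_k$ almost surely. Indeed, with the other effects held fixed, the remaining data are only a source of randomization, and $Y_k$ is admissible under a strictly convex loss.

A *design* samples in rounds. It chooses each round's experiment and duration from $B$, earlier data, and independent randomization. For every $\theta$ and $B$, it stops almost surely after finitely many rounds, with sizes $\tau_k$ and estimates $\hat\theta_k$. Write

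$$m_k(\theta)=\mathbb E_\theta(\hat\theta_k-\theta_k)^2,\qquad n_k(\theta)=\mathbb E_\theta\tau_k .$$

The design is *within budget* if $\sum_kp_k\tau_k\le1$ almost surely. It is *within expected budget* if $\sum_kp_kn_k(\theta)\le1$ for every $\theta$.

**Assumption 2 (Regularity).** For each value of $B$, the conditional risks of the estimators considered grow at most polynomially in $\theta$. The same holds for the conditional MSEs and expected sizes of the designs considered.

Both assumptions are in force throughout, except in Theorem 3. We denote Gaussian smoothing and Fisher information by

$$P_cF(\theta)=\mathbb E\,F(\theta+\sqrt c\,\xi),\qquad I(f)=\int (f')^2/f ,$$

where $\xi$ is standard normal of the appropriate dimension. For a distribution $G$, $I(G)$ is the information of its density, and is infinite if it has no absolutely continuous density.

## 3. Compensated Shrinkage Estimator

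### 3.1. Construction of the Compensated Estimator

Run each experiment to one third of its planned size, and let $X\sim N(\theta,3I_K)$ be the pilot means. Then take a testing sample of size $t_k=t_k(X,B)>0$, with mean $Z_k$. Report

$$\hat\theta_k=\tfrac13X_k+\tfrac23Z_k+g_k(X,B). \tag{1}$$

The term $g_k$ does the shrinking. The stage weights do not depend on $t_k$.

**Lemma 1.** If $g_k$ is continuously differentiable in $x_k$, and $g_k$ and $\partial_kg_k$ are bounded, then

$$m_k(\theta)=\frac13+\mathbb E_\theta\Big[2\partial_kg_k+g_k^2+\frac{4}{9t_k}\Big]. \tag{2}$$

The expression in brackets is observed before the testing sample is drawn. We can therefore use $t_k$ to offset $q=2\partial_kg_k+g_k^2$, the estimated harm from shrinkage.

There are two difficulties. Restoring the MSE to $1$ takes an additional sample of size $q/(1-3q/2)$. This is strictly convex in $q$, so compensating a loss costs more than an equal gain releases. Moreover, no sample is large enough when $q\ge2/3$. The next inequality resolves both.

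**Lemma 2 (Fisher information after smoothing).** Let $u\in C_c^\infty(\mathbb R)$ be nonzero, and let $h=\psi u$ with $\psi$ smooth and positive. For every $c>0$,

$$I\big(P_c(h^2)\big)\le4\int (u')^2+\frac4c\int(h-u)^2 .$$

**Proposition 1 (Compensation equation).** Take any fixed-sample estimator and any $c>1$. Set $\lambda=4/c$ and $Q_k=P_{c-1}R_k(\cdot\mid B)-1$. Then $Q_k\ge-1/c$. Moreover, there is a measurable $g_k$, continuously differentiable in $x_k$, with $|g_k|\le\sqrt\lambda$ and

$$2\partial_kg_k+g_k^2=\frac{\lambda Q_k}{\lambda+Q_k}. \tag{3}$$

The proof is constructive. It obtains $g_k$ by integrating the scalar differential equation (3) from a starting point that tends to $-\infty$.

### 3.2. Converting Risk into Sample Size

The *compensated design* uses $g_k$ from Proposition 1 with $c=6$, and runs experiment $k$ to total size

$$\tau_k=P_5R_k(X\mid B). \tag{4}$$

In words, each experiment receives a sample proportional to the estimated risk that the original estimator would impose on it.

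**Theorem 1.** For every fixed-sample estimator, the compensated design satisfies

$$m_k(\theta)=1,\qquad n_k(\theta)=P_8R_k(\theta)$$

for every $k$, every $\theta$, and every archive law. On every sample path, $5/6\le\tau_k\le\sup_\theta R_k(\theta\mid B)$.

The biases no longer affect the MSE. A relevant archive shortens the experiment and a misleading one lengthens it. If the original estimator inflates the conditional MSE by at most 10%, the experiment never runs more than 10% over plan.

### 3.3. A Simplified Expression for Linear Shrinkage

Let $K=1$, and let $\tilde B$ be an average of past estimates, with bias $e$ and variance $U$.

**Corollary 1.** For the estimator $(1-w)Y+w\tilde B$, the compensated design has size

$$\tau=(1-w)^2+w^2\{5+(X-\tilde B)^2\}.$$

If $w=1/(9+\delta)$ for a number $\delta\ge0$, then

$$m=1,\qquad n=1-\frac{9+2\delta-e^2-U}{(9+\delta)^2}.$$

A natural choice of $\delta$ is the dispersion of the past effects, which is the expected value of $e^2$ when the target comes from the same population as a large archive. The average bias and the dispersion are the two quantities that govern MSE in Zhang et al. (2026). Here they govern only cost. The expected sample shrinks exactly when $e^2+U<9+2\delta$.

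## 4. Shared-Budget Shrinkage Estimator

### 4.1. Construction of the Shared-Budget Estimator

Suppose now that the total sample is fixed. Take $Q_k$ and $g_k$ from Proposition 1 with $c=8$, and evaluate them at $X$. The *shared-budget design* uses (1) with

$$\bar Q=\sum_jp_jQ_j,\qquad t_k=\frac49\Big(\frac23+\bar Q-\frac{Q_k}{1+2Q_k}\Big)^{-1}. \tag{5}$$

**Theorem 2.** For every fixed-sample estimator, the sizes (5) are positive and the shared-budget design is within budget. For every $\theta$ and every archive law,

$$m_1(\theta)=\dots=m_K(\theta)=P_{10}\Big(\sum_jp_jR_j\Big)(\theta).$$

Any bound on total risk that holds for all $\theta$ thus becomes, after smoothing, a bound for each experiment. The smoothing variance does not depend on $K$, on the planned sizes, or on the estimator.

### 4.2. Strict Improvement for Every Experiment

Let $\gamma=\gamma(B)\in\mathbb R^K$ be any prediction of the effects from the archive. We apply Theorem 2 to James–Stein shrinkage toward $\gamma$, in the weighted form of Berger (1976).

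**Corollary 2.** If $K\ge3$, there is a two-stage design within budget such that, for every $k$, every $\theta$, and every archive law,

$$m_k(\theta)=1-(K-2)^2\,\mathbb E\Big[\Big(\sum_j(\theta_j-\gamma_j+\sqrt{11}\,\xi_j)^2/p_j\Big)^{-1}\Big]<1 .$$

With equal planned sizes,

$$m_k(\theta)\le1-\frac{(K-2)^2}{K\,(\mathbb E\|\theta-\gamma\|^2+11K)}. \tag{6}$$

This is a feasible counterpart of the oracle theorem of Zhang et al. (2026). It gives a strict improvement for each single treatment effect, with no knowledge of the biases and no additional observations. It requires three experiments that can share traffic.

### 4.3. Unknown Distributions and Integer Sample Sizes

Simultaneous improvement does not depend on normality, known variances, or divisibility. In the next theorem we use the original units.

**Theorem 3.** Fix $K\ge3$, integers $N_k\ge5$, and $L<\infty$. Suppose the experiments are independent of each other and of $B$. Suppose experiment $k$ has i.i.d. outcomes with mean $\theta_k$, variance $\sigma_k^2\ge1/L$, and fourth central moment at most $L$.

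There is a randomized two-stage design, depending only on $L$, the $N_k$, and a chosen prediction $\gamma(B)$, that uses exactly $\sum_kN_k$ observations and satisfies

$$\mathbb E(\hat\theta_k-\theta_k)^2<\sigma_k^2/N_k$$

for every $k$, every $\theta$, every archive law, and all such outcome distributions.

The design moves at most one observation from one experiment to another. Its gain is correspondingly small.

## 5. Optimality and $M$-Asymptotic Analysis

### 5.1. Converting Sample Size Back into Risk

The following converse allows any number of rounds. Its proof adapts the information-inequality arguments of Wolfowitz (1947) and Hodges and Lehmann (1951).

**Theorem 4.** For every design, there is a fixed-sample estimator with

$$R_k\le P_1(m_k+n_k-1),\qquad k=1,\dots,K. \tag{7}$$

In addition, for every $u$ in the Sobolev space $H^1(\mathbb R^K)$,

$$\int(m_k+n_k-2)\,u^2\ge-4\int(\partial_ku)^2 . \tag{8}$$

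If $m_k\le1$, then (7) gives $R_k\le P_1n_k$, which reverses Theorem 1. If the design is within expected budget, it gives $\sum_kp_kR_k\le P_1(\max_km_k)$, which reverses Theorem 2. Inequality (8) is a form of the van Trees inequality (Gill and Levit 1995).

**Corollary 3.** Fix an archive law and a design within expected budget.

(a) If $K\le2$ and $m_k(\theta)\le1$ for all $k$ and $\theta$, then every $m_k$ equals $1$ almost everywhere.

(b) If $K\ge3$, the planned sizes are equal, and $\max_km_k(\theta)\le1-\kappa/\|\theta\|^2$ for all large $\|\theta\|$, then $\kappa\le(K-2)^2/K$.

Thus simultaneous strict improvement is possible exactly when $K\ge3$. When $\mathbb E\|\gamma\|^2<\infty$, the bound (6) has the best possible constant as $\|\theta\|\to\infty$.

The smoothing in Theorem 1 cannot be removed.

**Proposition 2.** Let $K=1$ and fix an archive law. If $m(\theta)\le1$ for all $\theta$, then $n(\theta)\ge\exp(-1)$ for all $\theta$. Consequently, if every fixed-sample estimator admits a design with $m\le1$ and $n\le P_CR$, then $C\ge1/(\exp(1)-1)>0.58$.

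### 5.2. $M$-Asymptotic Analysis

We return to one target and let the archive grow. Suppose it consists of independent estimates $\bar B_i\sim N(\mu_i,V_{B,i})$, $i\le M$, with known $V_{B,i}\le9$. That is, no past standard error exceeds three times that of the target.

Let $\bar n_M(G)$ be the expected sample size when $\theta,\mu_1,\dots,\mu_M$ are drawn independently from $G$. This population model is used only to evaluate cost.

**Theorem 5.**

(a) There are two-stage designs, not depending on $G$, that have $m(\theta)=1$ for all $M$, $\theta$, and $\mu_1,\dots,\mu_M$. For every distribution $G$, they satisfy

$$\lim_{M\to\infty}\bar n_M(G)=1-I\big(G*N(0,9)\big)<1 .$$

(b) Every design whose MSE is at most $1$ *on average* under this population model has $\bar n_M(G)\ge1-I(G)$, even if it uses knowledge of $G$.

(c) Let $G$ be the law of $\sqrt\delta\,\zeta$, where $\zeta$ has a fixed law with finite Fisher information. As $\delta\to\infty$, the ratio of the saving in (a) to the bound $I(G)$ in (b) tends to one.

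For Gaussian $G$ with variance $\delta$, our designs save $1/(\delta+9)$, and no design in (b) saves more than $1/\delta$. For dispersed effects, protecting every experiment therefore costs nothing to first order, compared with protecting only the average one.

## 6. Comparison of Estimators with Managerial Insights

Table 1 summarizes the results. The choice of procedure depends on how much control the firm has over traffic, which it knows in advance.

| Operational setting | Procedure | MSE for every bias | What the biases affect |
|---|---|---|---|
| Each size fixed | No uniform improvement exists | n/a | MSE |
| One target, flexible size | Compensated design | Equal to the benchmark | Sample size |
| $K\le2$, total fixed | No uniform strict improvement exists | n/a | MSE |
| $K\ge3$, total fixed | Shared-budget James–Stein design | Below the benchmark for each target | Size of the gain |

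*Table 1. Guarantees available under Assumptions 1 and 2.*

In the linear design, surprising experiments receive more traffic and unsurprising ones less. The designs need one interim look, and they need effects to be stable across the two stages.

The gains are moderate. Comparison with Gaussian Bayes risks gives $P_8R_k\ge8/9$ and $P_{10}R_k\ge10/11$. Our constructions therefore save at most about 11% of the expected sample, or 9% of the MSE. Linear shrinkage toward a perfect prediction attains these values. Ordinary shrinkage gains much more when its target is right, but it has no comparable guarantee when its target is wrong.

## 7. Inference for the Shrinkage Estimators

The intervals of Zhang et al. (2026) depend on the unknown biases, and Lin, Bickel, and Ding (2026) treat the bias as a sensitivity parameter. With a fixed sample, the usual interval is admissible (Joshi 1969). Intervals that use other groups while keeping exact coverage, such as those of Yu and Hoff (2018), must therefore be longer for some data. Reallocation removes this obstacle as well.

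**Theorem 6.** Let $K\ge3$ and $\alpha\in(0,1)$. There is a two-stage design within budget, with intervals $C_1,\dots,C_K$, such that:

(a) on every sample path, each $C_k$ is strictly shorter than the usual length $2z_{1-\alpha/2}$;

(b) $\Pr_\theta(\theta_k\in C_k)>1-\alpha$ for every $k$, every $\theta$, and every archive law.

Like Theorem 3, this is an existence result, and the improvement given by the proof is small.

## 8. Concluding Remark

The conflict between total and individual accuracy in shrinkage estimation comes from holding each sample size fixed. In the Gaussian model, risk and sample size can be exchanged one for one, up to a fixed smoothing. The experiments that gain from shrinkage can then compensate those that lose, and with three or more experiments a surplus remains for all of them.

We have not determined the smallest smoothing variance possible in Theorem 1, which lies between $0.58$ and $8$. We also do not have an exact conversion for unknown variances or non-Gaussian outcomes.

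## References

Armstrong TB, Kline P, Sun L (2025) Adapting to misspecification. *Econometrica* 93.

Berger JO (1976) Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* 4:223–226.

Bickel PJ (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9:1301–1309.

Bickel PJ (1984) Parametric robustness: Small biases can be worthwhile. *Ann. Statist.* 12:864–879.

Blyth CR (1951) On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22:22–42.

Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42:855–903.

Chakraborty A, Maity S (2026) The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Cui L, Hung HMJ, Wang SJ (1999) Modification of sample size in group sequential clinical trials. *Biometrics* 55:853–857.

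Efron B, Morris C (1972) Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67:130–139.

Fisher LD (1998) Self-designing clinical trials. *Statist. Med.* 17:1551–1562.

Ghosh M, Nickerson DM, Sen PK (1987) Sequential shrinkage estimation. *Ann. Statist.* 15:817–829.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Hobbs BP, Carlin BP, Sargent DJ (2013) Adaptive adjustment of the randomization ratio using historical control data. *Clinical Trials* 10:430–440.

Hodges JL, Lehmann EL (1951) Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Sympos.*, 13–22.

Imbens G, Qin C, Wager S (2025) Admissibility of completely randomized trials: A large-deviation approach. Preprint.

James W, Stein C (1961) Estimation with quadratic loss. *Proc. Fourth Berkeley Sympos.* 1:361–379.

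Joshi VM (1969) Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40:1042–1067.

Koenker R, Gu J (2026) Robustifying empirical Bayes. arXiv:2603.00704.

Lin Z, Bickel PJ, Ding P (2026) Introducing the b-value: Combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

McKean HP (1966) Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.* 21:343–367.

Rao CR, Shinozaki N (1978) Precision of individual estimators in simultaneous estimation of parameters. *Biometrika* 65:23–30.

Rosenman ETR, Hunter KB (2026) Adaptive experimental design using shrinkage estimators. arXiv:2602.07404.

Schmidli H, Gsteiger S, Roychoudhury S, O'Hagan A, Spiegelhalter D, Neuenschwander B (2014) Robust meta-analytic-predictive priors in clinical trials with historical control information. *Biometrics* 70:1023–1032.

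Stein C (1945) A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16:243–258.

Stein C (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Sympos.* 1:197–206.

Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9:1135–1151.

Wolfowitz J (1947) The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18:215–230.

Yu C, Hoff PD (2018) Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105:319–335.

Zhang Q, Ham DW, Jasin S (2026) Combining past experimental data for efficient estimation: A shrinkage approach. arXiv:2611.27655.

## Appendix A. Proofs of Lemmas 1 and 2 and Proposition 1

### A.1. Proof of Lemma 1

Given $(X,B)$, the error $Z_k-\theta_k$ has mean zero and variance $1/t_k$. Hence

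$$m_k=\mathbb E\{(X_k-\theta_k)/3+g_k\}^2+\mathbb E[4/(9t_k)].$$

Gaussian integration by parts in $X_k$ gives $\mathbb E[(X_k-\theta_k)g_k]=3\,\mathbb E\,\partial_kg_k$. Expanding the square gives (2). ∎

### A.2. Proof of Lemma 2

We move from $u$ to $h$ while running the heat flow. Put

$$v=(h-u)/c,\qquad h_r=u+rv,\qquad F_r=P_r(h_r^2),\qquad 0<r\le c .$$

Each $h_r$ is $u$ times a positive function, and $|v|\le C|h_r|$ for a constant $C$. Thus $F_r$ is positive and smooth, with Gaussian tails. The derivatives of $\ell=\log F_r$ in $x$ and $r$ grow at most polynomially in $x$, locally uniformly in $r$. This justifies the differentiations and integrations by parts below.

Write $F=F_r$, $q=2\ell''+(\ell')^2$, and $J=\int F(\ell'')^2$. Then

$$\frac{d}{dr}I(F)=\int\{2\ell'\,\partial_rF'-(\ell')^2\partial_rF\}=-\int q\,\partial_rF,\qquad \partial_rF=\tfrac12F''+2P_r(h_rv).$$

Since $\int\{F(\ell')^3\}'=0$, we have $3\int F\ell''(\ell')^2=-\int F(\ell')^4$. It follows that

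$$\tfrac12\int qF''=\tfrac12\int F\{2(\ell'')^2+3\ell''(\ell')^2+(\ell')^4\}=J,$$

which is the classical dissipation identity (McKean 1966). It also follows that

$$\int Fq^2=4J-\tfrac13\int F(\ell')^4\le4J .$$

Let $\phi_r$ be the $N(0,r)$ density. The Cauchy–Schwarz inequality for the measure $\phi_r(x-y)\,dx\,dy$ gives

$$\Big|\int q\,P_r(h_rv)\Big|\le\Big(\int Fq^2\Big)^{1/2}\|v\|_2\le2\sqrt J\,\|v\|_2 .$$

Therefore

$$\frac{d}{dr}I(F_r)\le-J+4\sqrt J\,\|v\|_2\le4\|v\|_2^2 .$$

Cauchy–Schwarz also gives $(F_r')^2\le4F_r\,P_r((h_r')^2)$. Hence $I(F_r)\le4\|h_r'\|_2^2$, which tends to $4\|u'\|_2^2$ as $r\downarrow0$. Integrating over $(0,c]$ yields

$$I(F_c)\le4\|u'\|_2^2+4c\|v\|_2^2=4\|u'\|_2^2+\frac4c\|h-u\|_2^2 .\qquad∎$$

### A.3. Proof of Proposition 1

**Step 1: reduction to one dimension.** Fix $B$ and the coordinates $x_{-k}$. Consider the randomized estimator that observes $Y_k\sim N(\theta_k,1)$, simulates $Y_{-k}\sim N(x_{-k},cI)$, and reports $d_k(Y,B)$. If $\tilde R$ is its risk function, then

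$$Q:=Q_k(\cdot,x_{-k})=P_{c-1}\tilde R-1 .$$

This function is smooth by Assumption 2.

Brown's (1971) identity states that the Bayes risk of a prior $\pi$ in this problem is $1-I(\pi*N(0,1))$. The prior $N(x,c-1)$ gives $Q(x)\ge-1/c$. The prior with density proportional to $P_{c-1}(h^2)$ gives, for nonzero $h\in C_c^\infty$,

$$\int Qh^2\ge-I\big(P_c(h^2)\big). \tag{9}$$

**Step 2: a nonnegative quadratic form.** Let $\omega=\lambda Q/(\lambda+Q)$. Since $Q\ge-\lambda/4$, we have $-\lambda/3\le\omega<\lambda$. Given a nonzero $u\in C_c^\infty$, take $h=\lambda u/(\lambda+Q)$. Direct substitution shows that

$$Qh^2+\lambda(h-u)^2=\omega u^2 .$$

Combining (9) with Lemma 2 gives

$$\int\{4(u')^2+\omega u^2\}\ge0. \tag{10}$$

Since $\omega$ is bounded, (10) extends to all $u\in H^1(\mathbb R)$.

**Step 3: solving the equation.** This step is the standard argument of Jacobi. Let $u_L$ solve

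$$4u_L''=\omega u_L,\qquad u_L(-L)=0,\quad u_L'(-L)=1 .$$

Suppose $u_L(b)=0$ for some $b>-L$. Integration by parts shows that $\tilde u=u_L\mathbf 1_{[-L,b]}$ gives equality in (10). It is then a minimizer, so $4\tilde u''=\omega\tilde u$ weakly on $\mathbb R$, and $\tilde u'$ is continuous. This contradicts the jump of $\tilde u'$ at $-L$. Hence $u_L>0$ on $(-L,\infty)$.

On this half-line, $g_L=2u_L'/u_L$ solves $2g_L'+g_L^2=\omega$. In particular, $2g_L'\le\lambda-g_L^2$. A value below $-\sqrt\lambda$ would force $g_L$ to reach $-\infty$ at a finite point, which is impossible. Comparison with the solutions of $2g'=\lambda-g^2$ therefore gives

$$-\sqrt\lambda\le g_L(x)\le\sqrt\lambda\,\coth\big(\sqrt\lambda\,(x+L)/2\big).$$

If $L'>L$, then $g_{L'}$ is finite at $-L$, whereas $g_L$ starts there from $+\infty$. Solutions cannot cross, so $g_{L'}<g_L$. Thus $g=\lim_{L\to\infty}g_L$ exists on $\mathbb R$ and satisfies $|g|\le\sqrt\lambda$. Dominated convergence in the integrated equation gives $2g'+g^2=\omega$. In particular, $g'$ is continuous and bounded.

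Finally, Picard iteration shows that $u_L$ and $u_L'$ are measurable in $(x,B)$. Hence so is $g$. ∎

## Appendix B. Proofs of Theorems 1 and 2 and Corollaries 1 and 2

### B.1. Proofs of Theorem 1 and Corollary 1

Here $\lambda=2/3$ and $Q_k\ge-1/6$. By (4), $\tau_k=1+Q_k\ge5/6$ and $t_k=\tau_k-1/3=2/3+Q_k$. By (3),

$$2\partial_kg_k+g_k^2+\frac4{9t_k}=\frac{\tfrac23Q_k+\tfrac49}{\tfrac23+Q_k}=\frac23 .$$

Lemma 1 gives $m_k=1$. Since $X\sim N(\theta,3I)$ independently of $B$, we have $n_k=P_3P_5R_k=P_8R_k$. The upper bound on $\tau_k$ holds because $P_5$ is an average.

For Corollary 1, $R(\theta\mid B)=(1-w)^2+w^2(\theta-\tilde B)^2$, and $P_c$ adds $cw^2$ to this function. Hence $n=1-2w+w^2(9+e^2+U)$. Now substitute $w=1/(9+\delta)$. ∎

### B.2. Proof of Theorem 2

Here $\lambda=1/2$, and the right side of (3) is $Q_k/(1+2Q_k)$. Each $Q_k$, and hence $\bar Q$, is at least $-1/8$. Fix $(X,B)$ and put $\beta=1/6+\bar Q\ge1/24$. Then $t_k=T(Q_k)$, where

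$$T(q)=\frac49\Big(\beta+\frac1{2(1+2q)}\Big)^{-1}=\frac89\cdot\frac{1+2q}{1+2\beta(1+2q)} .$$

The function $T$ is positive and concave on $q>-1/2$. Jensen's inequality gives

$$\sum_kp_kt_k\le T(\bar Q)=\frac49\Big(\frac23+\frac{2\bar Q^2}{1+2\bar Q}\Big)^{-1}\le\frac23 .$$

Adding the pilot gives $\sum_kp_k\tau_k\le1$.

By (3) and (5), the bracket in (2) equals $2/3+\bar Q$ for every $k$. Therefore

$$m_k=1+\mathbb E\bar Q=P_3P_7\Big(\sum_jp_jR_j\Big).\qquad∎$$

### B.3. Proof of Corollary 2

Let $H(y)=\sum_j(y_j-\gamma_j)^2/p_j$, and set

$$d_k=Y_k+f_k(Y),\qquad f_k(y)=-\frac{(K-2)(y_k-\gamma_k)}{p_kH(y)} .$$

For $K\ge3$, $\mathbb E[1/H(Y)\mid B]$ is bounded in $\theta$. Thus Assumption 2 holds and Stein's (1981) identity applies. Direct calculation gives

$$\sum_kp_k\partial_kf_k=-\frac{(K-2)^2}{H},\qquad\sum_kp_kf_k^2=\frac{(K-2)^2}{H}.$$

Hence $\sum_kp_kR_k=1-(K-2)^2\,\mathbb E[1/H(Y)]$. Applying $P_{10}$ raises the covariance of $Y$ to $11I$, so Theorem 2 gives the exact formula. Jensen's inequality gives (6). ∎

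## Appendix C. Proofs of Theorem 4, Corollary 3, and Proposition 2

Let $e_k$ be the $k$th unit vector. Multiplying the Gaussian likelihood ratios of the successive rounds shows that the record of a design has likelihood ratio

$$\Lambda_z=\exp\{zW_k(\tau_k)-z^2\tau_k/2\} \tag{11}$$

at $\theta+ze_k$ relative to $\theta$, where $W_k(\tau_k)=S_k(\tau_k)-\theta_k\tau_k$. Since the design stops almost surely under both parameters, $\mathbb E_\theta\Lambda_z=1$.

### C.1. Proof of Theorem 4

Condition on $B$. Let $a(\theta)$ and $v(\theta)$ be the mean and variance of $\hat\theta_k$, and let $b_k=a-\theta_k$ be its bias. For $\Delta>0$, use subscripts $\pm$ for values at $\theta\pm\Delta e_k/2$. By (11),

$$\mathbb E_\theta\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2=2-2\,\mathbb E_\theta\exp(-\Delta^2\tau_k/8)\le\Delta^2n_k(\theta)/4 .$$

Put $\bar a=(a_++a_-)/2$. We apply Cauchy–Schwarz, together with $(\sqrt{\Lambda_+}+\sqrt{\Lambda_-})^2\le2\Lambda_++2\Lambda_-$, to obtain

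$$a_+-a_-=\mathbb E_\theta[(\hat\theta_k-\bar a)(\Lambda_+-\Lambda_-)]\le\frac{\Delta\sqrt{n_k}}2\Big\{2(v_++v_-)+(a_+-a_-)^2\Big\}^{1/2}.$$

The inequality $2\sqrt{xy}\le x+y$ then gives

$$\frac{2(a_+-a_-)}\Delta\le n_k+\frac{v_++v_-}2+\frac{(a_+-a_-)^2}4 .$$

Integrate against a nonnegative Schwartz function $w$, and let $\Delta\downarrow0$. After the translations are moved onto $w$, the left side tends to

$$-2\int a\,\partial_kw=2\int w-2\int b_k\,\partial_kw .$$

The right side tends to $\int(n_k+v)w$. Here we use polynomial growth and the continuity of translation in $L^2$ on compact sets. Since $v=m_k-b_k^2$, we obtain

$$\int(m_k+n_k-2)\,w\ge\int(b_k^2w-2b_k\,\partial_kw). \tag{12}$$

Take $w$ to be the $N(\theta,I)$ density. The right side of (12) becomes

$$\mathbb E[b_k(Y)^2+2(Y_k-\theta_k)b_k(Y)]=R_k(\theta\mid B)-1,$$

where $R_k$ is the risk of $d_k=Y_k+b_k(Y\mid B)$. This proves (7) conditionally on $B$.

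Next take $w=u^2$ with $u\in C_c^\infty$. The right side of (12) equals

$$\int(b_ku-2\partial_ku)^2-4\int(\partial_ku)^2,$$

which proves (8) for such $u$. Since $m_k+n_k$ is locally bounded, (8) extends to compactly supported $u\in H^1$. For general $u\in H^1$, apply it to $u\chi(\cdot/L)$ for a smooth cutoff $0\le\chi\le1$. Then use $m_k+n_k\ge0$ and let $L\to\infty$.

Averaging over $B$ by Tonelli's theorem completes the proof. ∎

### C.2. Proof of Corollary 3

Multiply (8) by $p_k$, sum over $k$, and use the budget constraint. This gives

$$\int\sum_kp_k(1-m_k)\,u^2\le4\sum_kp_k\int(\partial_ku)^2 . \tag{13}$$

(a) Let $u=1$ on a ball of radius $r$ and $u=0$ outside radius $r'$. Interpolate linearly in $\|\theta\|$ if $K=1$, and linearly in $\log\|\theta\|$ if $K=2$. The right side of (13) tends to zero as $r'\to\infty$. The integrand on the left is nonnegative, so it vanishes almost everywhere on the ball. The radius $r$ was arbitrary.

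(b) For $u\in C_c^\infty$ supported outside a large ball, (13) gives

$$\kappa\int\frac{u^2}{\|\theta\|^2}\le\frac4K\int\|\nabla u\|^2 .$$

By dilation, this holds for all $u\in C_c^\infty(\mathbb R^K\setminus\{0\})$. The sharp Hardy inequality states that the infimum of $\int\|\nabla u\|^2\big/\int u^2\|\theta\|^{-2}$ over these functions is $(K-2)^2/4$. The claim follows. ∎

### C.3. Proof of Proposition 2

We may assume $n(\theta)<\infty$, so that $\mathbb E_\theta W(\tau)=0$ by Wald's identity. By (11) and Jensen's inequality, for every $z$,

$$0\ge\log\mathbb E_\theta[\Lambda_z(\hat\theta-\theta-z)^2]\ge\mathbb E_\theta\log(\hat\theta-\theta-z)^2-z^2n(\theta)/2 . \tag{14}$$

Let $z=2r\cos\varphi$, with $\varphi$ uniform on $[0,2\pi]$, so that $\mathbb Ez^2=2r^2$. Every real $y$ can be written as $r(\zeta+1/\zeta)$ with $\zeta$ complex and $|\zeta|\ge1$. Then

$$|y-z|=r\,|\zeta-\exp(i\varphi)|\,|\zeta-\exp(-i\varphi)|\,/\,|\zeta| .$$

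The mean of $\log|\zeta-\exp(i\varphi)|$ is $\log|\zeta|$. Hence the mean of $\log(y-z)^2$ is at least $\log r^2$.

Average (14) over $z$. The expectations can be interchanged because the positive part of the logarithm is integrable. We obtain $n(\theta)\ge r^{-2}\log r^2$, and the choice $r^2=\exp(1)$ proves the first claim.

For the second, take $d=CY/(C+1)$, for which $P_CR(0)=C/(C+1)$. This must be at least $\exp(-1)$. ∎

## Appendix D. Proof of Theorem 5

(a) Choose a sequence $\psi_1=0,\psi_2,\dots$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Put $q_j=2\psi_j'+\psi_j^2$. The estimator $Y+\psi_j(Y)$ has risk $1+P_1q_j$, so its compensated design has expected size $1+P_9q_j$.

Let $f$ be the density of $G*N(0,9)$, for which $0<I(f)\le1/9$. Integration by parts gives

$$A_j:=\int P_9q_j\,dG=\int q_jf=\int(\psi_j-f'/f)^2f-I(f).$$

Since $C_c^1$ is dense in $L^2(f)$, we have $\inf_jA_j=-I(f)$.

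Under the population model, the statistic

$$\hat A_j=\frac1M\sum_{i=1}^M\big(P_{9-V_{B,i}}\,q_j\big)(\bar B_i)$$

is unbiased for $A_j$, with standard deviation at most $\|q_j\|_\infty/\sqrt M$. Let $J_M$ be the largest $J\le M$ with $\sum_{j\le J}\|q_j\|_\infty\le M^{1/4}$, so that $J_M\to\infty$. Let $\hat\jmath$ minimize $\hat A_j$ over $j\le J_M$, and use the compensated design for $Y+\psi_{\hat\jmath}(Y)$.

Theorem 1 gives $m=1$ for every archive law. Moreover, $\mathbb E\max_{j\le J_M}|\hat A_j-A_j|\le M^{-1/4}$, so

$$-I(f)\le\bar n_M(G)-1=\mathbb EA_{\hat\jmath}\le\min_{j\le J_M}A_j+2M^{-1/4}\longrightarrow-I(f).$$

(b) There is nothing to prove if $I(G)=\infty$. Otherwise, apply (8) with $u$ the square root of the density of $G$, for which $4\int(u')^2=I(G)$. The archive law is its marginal law under the population model.

(c) Let $G_1$ be the law of $\zeta$. By scaling, the ratio equals $I(G_1*N(0,9/\delta))/I(G_1)$. Fisher information decreases under convolution and is lower semicontinuous under weak convergence. The ratio therefore tends to one. ∎

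## Appendix E. Proofs of Theorems 3 and 6

Both proofs use the weak shrinkage of Stein (1956). Condition on $B$ and translate so that $\gamma(B)=0$. For $a\ge1$, put

$$D(x)=a+\|x\|^2,\qquad f_k(x)=x_k/D(x).$$

Write $D=D(\theta)$ and $y_k=\theta_k^2/D$. Then $\sum_ky_k<1$ and $\partial_kf_k(\theta)=(1-2y_k)/D$. All constants implicit in $O(\cdot)$ below are independent of $a$ and $\theta$.

**Lemma 3.** Let $\varepsilon$ be a random vector with a finite fourth moment, and let $F$ be either $1/D(\cdot)$ or $f_k^2$. Then

$$\mathbb E|F(\theta+\varepsilon)-F(\theta)|+\mathbb E\big[(1+\|\varepsilon\|)\,|f_k(\theta+\varepsilon)-f_k(\theta)-\nabla f_k(\theta)^\top\varepsilon|\big]\le CD^{-3/2},$$

where $C$ depends only on $K$ and a bound on $\mathbb E\|\varepsilon\|^4$.

*Proof.* We have $\|\nabla F(x)\|+\|\nabla^2f_k(x)\|\le CD(x)^{-3/2}$, and $\sqrt{D(\cdot)}$ is 1-Lipschitz. Taylor's theorem therefore gives the bound on the event $\|\varepsilon\|\le\sqrt D/2$.

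On the complement, use $|F|\le1$, $|f_k|\le1$, and $\|\nabla f_k(\theta)\|\le C/D$, together with

$$\mathbb E\big[\|\varepsilon\|^j;\ \|\varepsilon\|>\sqrt D/2\big]\le CD^{-(4-j)/2},\qquad j=0,1,2.\qquad∎$$

### E.1. Proof of Theorem 3

Let $\eta=1/(15L)$. Take $N_k-4$ pilot observations from experiment $k$, with mean $X_k$. Reserve four testing observations for each experiment.

Make at most one transfer, as follows. For each ordered pair $j\ne k$, move one testing observation from $j$ to $k$ with probability $\frac43\eta f_k(X)^2$. These probabilities sum to at most $\frac43\eta(K-1)/a$, which is below one for large $a$.

Let $T_k\in\{3,4,5\}$ be the resulting testing size and $Z_k$ the testing mean. Report

$$\hat\theta_k=\frac{(N_k-4)X_k+4Z_k-\eta f_k(X)}{N_k}.$$

Since $Z_k$ is conditionally unbiased,

$$\begin{aligned}N_k^2\Big\{\mathbb E(\hat\theta_k-\theta_k)^2-\frac{\sigma_k^2}{N_k}\Big\}={}&\sigma_k^2\Big\{\tfrac43\Pr(T_k=3)-\tfrac45\Pr(T_k=5)\Big\}\\&-2\eta(N_k-4)\,\mathbb E[(X_k-\theta_k)f_k(X)]+\eta^2\,\mathbb Ef_k(X)^2 .\end{aligned}$$

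Apply Lemma 3 with $\varepsilon=X-\theta$, whose coordinates are independent and centered. The following relations hold up to errors $O(D^{-3/2})$, uniformly over the allowed distributions:

$$\Pr(T_k=3)\le\frac{4\eta(1-y_k)}{3D},\qquad\Pr(T_k=5)=\frac{4\eta(K-1)y_k}{3D}\ge\frac{8\eta y_k}{3D},$$

$$(N_k-4)\,\mathbb E[(X_k-\theta_k)f_k(X)]=\frac{\sigma_k^2(1-2y_k)}D,\qquad\mathbb Ef_k(X)^2=\frac{y_k}D .$$

The scaled MSE difference is therefore at most

$$\frac{\eta\sigma_k^2}D\Big\{-\frac29(1-y_k)-\frac2{15}y_k+\frac{\eta y_k}{\sigma_k^2}\Big\}+O(D^{-3/2})\le-\frac{\eta}{15LD}+O(D^{-3/2}).$$

Since $D\ge a$, a single sufficiently large $a$ makes this negative for all $k$, all $\theta$, and all allowed distributions. ∎

### E.2. Proof of Theorem 6

Let $z=z_{1-\alpha/2}$ and $\eta=\min_kp_k^2$. Define

$$g_k=-\frac{\eta f_k}{p_k},\qquad\Gamma=-2\sum_jp_j\partial_jg_j,\qquad t_k=\frac23+2\partial_kg_k+\Gamma .$$

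Then $\sum_kp_kt_k=2/3$ identically, and $t_k\in[1/3,1]$ for large $a$. Moreover,

$$\Gamma(\theta)=\frac{2\eta(K-2\sum_jy_j)}D\ge\frac{2\eta}D,\qquad g_k(\theta)^2\le\frac\eta D .$$

Use the estimator (1), and let $C_k$ be centered at $\hat\theta_k$ with half-length $z\{1-\eta/(4D(X))\}$. Part (a) is immediate.

Given $X$, the error $\hat\theta_k-\theta_k$ is Gaussian, with mean $(X_k-\theta_k)/3+g_k(X)$ and variance $4/(9t_k(X))$. The conditional coverage is uniformly Lipschitz in this mean, in $t_k\in[1/3,1]$, and in the half-length. By Lemma 3, the coverage changes by only $O(D^{-3/2})$ if we linearize $g_k$ at $\theta$ and evaluate $t_k$ and the half-length at $\theta$.

After these replacements, the error is exactly Gaussian. Its mean is $g_k(\theta)$ and its variance is

$$3\,\|e_k/3+\nabla g_k(\theta)\|^2+\frac4{9t_k(\theta)}=1-\Gamma(\theta)+O(D^{-2}).$$

Let $\phi$ be the standard normal density. Expanding the Gaussian coverage probability gives

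$$\begin{aligned}\Pr_\theta(\theta_k\in C_k)&=1-\alpha+z\phi(z)\Big\{\Gamma(\theta)-g_k(\theta)^2-\frac\eta{2D}\Big\}+O(D^{-3/2})\\&\ge1-\alpha+\frac{z\phi(z)\,\eta}{2D}+O(D^{-3/2}).\end{aligned}$$

For sufficiently large $a$, this exceeds $1-\alpha$ for all $k$ and $\theta$. Averaging over $B$ proves (b). ∎
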